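# Deep Linear Critics Can Fail with High Probability in Consensus-based Random Access Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh et al. train random access (RA) devices with an actor-critic method that exchanges only scalar rewards. They prove a critic bound for linear value approximation and implement the critic as a five-layer network without activations. We show that the bound does not extend to this architecture, and that failure can be the typical outcome of random initialization.

Consider a bias-free linear network of any depth $L\ge2$ that starts with a first layer of full column rank, scaled orthogonal hidden layers and a zero output layer. Its mean temporal-difference (TD) dynamics converge on every finite on-policy problem **if and only if** the columns of the first layer are orthogonal and of equal length.

For a Gaussian first layer, we give one RA instance on which sampled TD fails with probability at least $1-\delta$. It has a fixed round-robin policy, two features, many devices and a discount factor near one. The error stays above $1-\delta$ times that of the zero predictor while the squared step sizes sum to at most a small constant, and hence forever for small Robbins–Monro steps. At depth two, the same failure occurs with both layers Gaussian. Under fan-in scaling, its probability tends to one with the width, on an instance chosen for that width.

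## 1 Introduction

**1) Background and Motivations:** In the algorithm of Oh et al. [1], devices that share a collision channel average their rewards with their neighbors. Each device then trains its own critic by TD learning. Theorem 1 of [1] bounds the distance from this critic to the TD fixed point of a given policy. With enough consensus rounds, it gives mean squared error $O(\epsilon)$ after $\tilde O(\epsilon^{-1})$ updates.

The analysis needs a value estimate that is linear in the features. To meet this requirement, the experiments in [1] remove the activations from a network of depth 5 and width 128. The resulting network represents exactly the linear functions.

**2) The Deep Linear Critic and Its Limitations:** TD updates the factors of this network, so its dynamics differ from those of linear TD. For a gradient method, the loss would still decrease. TD is not a gradient method when the state process is irreversible, and an efficient RA policy is strongly irreversible because the devices take turns.

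One may therefore ask whether the guarantee extends to the implemented architecture, at least for most random initializations. A counterexample with specially chosen weights would leave this question open.

**3) Our Approach and Contributions:** We find a regime in which the critic repeatedly makes a large loop and returns close to zero. In a limit, successive returns follow an integrable area-preserving map. Its invariant curves enclose typical initializations, and the dissipation in TD turns the enclosed regions into traps.

- **A classification of safe first layers.** Suppose the hidden layers start as scaled orthogonal matrices and the output layer starts at zero. A full-rank first layer $W_1$ gives convergence of the mean dynamics on all problems exactly when $W_1^\top W_1$ is a multiple of the identity. Otherwise, on some realizable problem, the relative error never falls below $1-\delta$ and repeatedly approaches $L$ (Theorem 1).
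- **Failure with high probability.** With a Gaussian first layer in this scheme, sampled TD fails on a single two-feature RA instance with probability at least $1-\delta$. This holds for every depth and width of at least two, under a small budget on the squared step sizes. The instance can use the reward of [1] (Theorem 2).
- **Fully Gaussian initialization at depth two.** An explicit inequality on the initial weights implies the same failure. With two features, width 128 and fan-in variances, it holds with probability above $0.92$.

All networks are bias-free and the policy is fixed. The instances need many devices and a discount factor close to one, so they do not contradict the four-device experiments of [1].

Section 2 reviews earlier work and Section 3 defines the model. Section 4 derives the theorems from one proposition, which Section 5 proves. Section 6 concludes.

## 2 Related Work

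**1) Convergence and Divergence of TD:** On-policy linear TD converges [2] and has finite-time bounds [3], on which [1] builds. For reversible chains, mean TD is a gradient flow under any parametrization [4]. Tang and Munos [5] use reversibility to show that the error of two-layer linear TD decreases. Other guarantees keep a network close to its linearization [6].

Tsitsiklis and Van Roy [2] gave an on-policy counterexample with a spiral approximator. The closest work to ours is by Brandfonbrener and Bruna [7]. They extend the spiral to a broad class of irreversible chains, again designing the approximator for the chain. For homogeneous models, which include linear networks, they bound the lower limit of the norm of the value estimate and ask whether a limit exists. Theorem 1 shows that it need not. Our counterexamples take the architecture and the initialization law as given, and the function class is a linear space.

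**2) Dynamics of Linear Networks:** We use the conservation laws of [8, 9]. Orthogonal and zero-output initializations are studied in [10, 11]. The positive half of Theorem 1 adapts the time-warped mirror descent argument of Azulay et al. [12]. The negative half uses Moser's twist theorem [13], and its limiting map is analogous to the classical billiard in an ellipse. We handle sampling noise by the Poisson equation method [14].

## 3 System Model and Problem Formulation

A *problem* consists of a finite irreducible aperiodic Markov chain $(s_k)$, a reward $r(s)$, a discount $\gamma\in(0,1)$, and features $\phi(s)\in\mathbb R^d$ with $\mathbb E[\phi\phi^\top]\succ0$. With expectations taken in stationarity, let

$$A=\mathbb E\big[\phi(s_0)(\phi(s_0)-\gamma\phi(s_1))^\top\big],\qquad w^*=A^{-1}\mathbb E[\phi r].$$

Then $A+A^\top\succ0$, and $w^*$ is the limit of linear TD [2]. The problem is *realizable* if its value function is $\phi^\top w^*$.

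The critic has depth $L\ge2$, width $n\ge d\ge2$ and parameters $\theta=(W_1,\dots,W_{L-1},v)$. Here $W_1$ is $n\times d$, the hidden layers $W_2,\dots,W_{L-1}$ are $n\times n$, and $v\in\mathbb R^n$. It computes

$$V_\theta(s)=v^\top W_{L-1}\cdots W_1\phi(s)=w(\theta)^\top\phi(s).$$

With the standard sign convention, the TD update and its mean dynamics are

$$\theta_{k+1}=\theta_k+\beta_k\big(r(s_k)+\gamma V_{\theta_k}(s_{k+1})-V_{\theta_k}(s_k)\big)\nabla V_{\theta_k}(s_k),\tag{1}$$

$$\dot\theta=Dw(\theta)^\top g,\qquad g=A(w^*-w(\theta)).\tag{2}$$

**The round-robin problem.** There are $N\ge4$ devices with full buffers and one-slot packets. The age $\tau_i$ of device $i$ resets to zero after its success and otherwise grows by one. The oldest device transmits with probability $1/2$ if some age is zero, and with probability one otherwise. All other devices wait. This policy uses only the ages, which are observed in [1].

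We take the recurrent class in which service follows the cyclic order of $\mathbb Z_N$. A state consists of the index $j$ of the oldest device, the smallest age (0 or 1), and the $N-1$ gaps between consecutive ages (each 1 or 2). The chain is irreducible. It is aperiodic because the state with smallest age 0 and all gaps 1 can recur after $N$ or $2N+1$ slots.

In stationarity, $j$ is uniform and independent of the other components. It advances with probability $2/3$, and each gap has mean $3/2$. Set

$$\vartheta=2\pi/N,\qquad \gamma=1-N^{-2},\qquad \phi=(\sin j\vartheta,\cos j\vartheta)^\top,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

We have $\mathbb E[\phi\phi^\top]=I/2$, and advancing $j$ multiplies $\phi$ by $\cos\vartheta\, I+\sin\vartheta\, J$. Therefore

$$A=\kappa(J+\varepsilon I),\qquad \kappa=\frac{\gamma\sin\vartheta}{3},\qquad \varepsilon=\tan\frac\vartheta2+\frac{3(1-\gamma)}{2\gamma\sin\vartheta}=\Theta(1/N).\tag{3}$$

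Given $h>0$, we use either of two rewards. Both give $|w^*|=h$.

- **Common reward.** Every device receives $V^*(s)-\gamma\mathbb E[V^*(s_1)\mid s_0=s]$, where $V^*=h\cos j\vartheta$. Consensus is exact, the problem is realizable, and $w^*=he_2$.
- **The reward of [1].** With full buffers, the local reward is $-\omega\tau_i$ plus a constant. It passes through $G$ consensus rounds on the ring with weights $1/3$. Since $\mathbb E[\tau_i\mid j]=\frac13+\frac32((j-1-i)\bmod N)$, a Fourier sum gives
$$|\mathbb E[\phi r]|=\frac{3\omega}{4\sin(\vartheta/2)}\Big(\frac{1+2\cos\vartheta}{3}\Big)^G$$
at every device. We choose $\omega>0$ so that $|w^*|=h$.

## 4 Convergence and Failure of the Deep Linear Critic

### 4.1 Linear Networks: A Primer

Write $W_L=v^\top$. For every vector $g$, the quantities

$$\Delta_l=W_lW_l^\top-W_{l+1}^\top W_{l+1},\qquad 1\le l<L,$$

have zero derivative in the direction $Dw(\theta)^\top g$ [8, 9]. Thus (2) preserves the *leaf* $\mathcal L$ on which every $\Delta_l$ has its initial value.

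**Assumption 1 (Zero-Output Initialization).** Initially, $W_1$ has rank $d$, $v=0$, and each hidden layer $W_l$ is $m_l>0$ times an orthogonal matrix.

Put $\alpha(q)=\prod_{l=2}^{L-1}(m_l^2+q)^{1/2}$, so that $\alpha=1$ when $L=2$.

**Lemma 1 (Reduction).** *Under Assumption 1, there is a continuous map $\theta\mapsto(W,y)\in\mathbb R^{d\times d}\times\mathbb R^d$ on $\mathcal L$ such that, with $q=|y|^2$,*

$$WW^\top-yy^\top=\Delta,\qquad w=\alpha(q)W^\top y,\qquad \dot W=\alpha\,yg^\top,\qquad \dot y=\alpha\,Wg.\tag{4}$$

*Here $\Delta\succ0$ is constant, and compact sets have compact preimages. Initially, $y=0$ and $W^\top W=W_1^\top W_1$.*

*If instead $L=d=2$ and $[W_1,v]$ has rank three, there is also a continuous map with compact preimages that satisfies (4) for some $\Delta\succ0$. In this case,*

$$\lambda_{\max}(\Delta)-|We_2|^2=\lambda_{\max}(\Delta_1)-|W_1e_2|^2.\tag{5}$$

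*Proof.* Set $m_L=0$ and $y_L=v$. Suppose $W_{l+1}^\top W_{l+1}=m_{l+1}^2I+y_{l+1}y_{l+1}^\top$ for some $l\ge2$. Conservation of $\Delta_l$ gives

$$W_l=(m_l^2I+y_{l+1}y_{l+1}^\top)^{1/2}O_l,$$

where $O_l$ is orthogonal and depends smoothly on the invertible matrix $W_l$. With $y_l=O_l^\top y_{l+1}$, we obtain

$$W_l^\top W_l=m_l^2I+y_ly_l^\top,\qquad W_l^\top y_{l+1}=(m_l^2+|v|^2)^{1/2}y_l.$$

Continue down to $y=y_2$, and let $W=W_1$. The first three identities in (4) follow, with $\Delta=W_1(0)W_1(0)^\top$. Differentiating the first gives the fourth when $y\ne0$. When $y=0$, it follows from $\dot v=W_{L-1}\cdots W_1g$.

Since $\Delta+yy^\top$ has rank at most $d$, both $y$ and the columns of $W$ lie in the range of $\Delta$. We identify this range with $\mathbb R^d$.

For the second case, let $X=[W_1,v]$ and $\Lambda=\operatorname{diag}(1,1,-1)$. In an orthonormal basis of its range, $\Delta_1=X\Lambda X^\top=\operatorname{diag}(b_1,b_2,-b_3)$ with all $b_i>0$. Hence $X^\top\Delta_1^{-1}X=\Lambda$ on $\mathcal L$. Define

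$$[W,y]=ZX,\qquad Z=\begin{pmatrix}\sqrt{1+b_3/b_1}&0&0\\0&\sqrt{1+b_3/b_2}&0\end{pmatrix}.$$

Because $Z^\top Z=I+b_3\Delta_1^{-1}$, the Gram matrix of $[W,y]$ is $X^\top X+b_3\Lambda$. As $Z$ is constant, (4) and (5) follow with $\Delta=\operatorname{diag}(b_1+b_3,b_2+b_3)$.

In both cases a bound on $q$ bounds $|v|$, and the traces of the $\Delta_l$ then bound every layer. ∎

### 4.2 Trapping Regions

A *trap* for a flow is a compact forward-invariant set $\mathcal K$ whose time-$t$ image lies in the interior of $\mathcal K$ for all $t\ge T$, for some $T>0$. The next proposition is the main step, and is proved in Section 5.

**Proposition 1 (Existence of a Trap).** *Let $d=2$, and fix $\delta>0$ and an initial state of (4) with*

$$|We_2|^2<\lambda_{\max}(\Delta).\tag{6}$$

*Take $w^*=he_2$ and $A=\kappa(J+\varepsilon I)$ with $\kappa>0$. For all sufficiently large $h$, and then all sufficiently small $\varepsilon>0$, the initial state lies in a trap of (4) on which $|w-w^*|\ge(1-\delta)h$. Its trajectory satisfies*

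$$\limsup_{t\to\infty}|w-w^*|\ge(L-\delta)h,\qquad \liminf_{t\to\infty}|w|\le\delta h.\tag{7}$$

By Lemma 1, the preimage of this trap is a trap in $\mathcal L$. Sampled updates leave $\mathcal L$, so we need the following lemma.

**Lemma 2 (Sampling).** *Let $\mathcal K\subset\mathcal L$ be a trap of (2), and let $\eta>0$. There is $c>0$ with the following property. Start (1) within distance $c$ of $\mathcal K$, from any chain state, with deterministic nonincreasing positive steps. With probability at least $1-\eta$, we have $\operatorname{dist}(\theta_k,\mathcal K)\le\eta$ for all $k$ such that $\sum_{i<k}\beta_i^2\le c$.*

*Proof.* Consider only such $k$, and stop on leaving the unit neighborhood of $\mathcal K$. We may assume $\beta_0\le\sqrt c$. Constants below do not depend on $c$ or on the steps.

Each update has the form $\beta_kDw^\top g$ for some $g$, and each $\Delta_l$ is quadratic. So $\Delta_l$ changes by $O(\beta_k^2)$ per step and by $O(c)$ in total. By compactness, the iterates stay within a distance $\eta_c\ge c$ of $\mathcal L$, where $\eta_c\to0$ as $c\to0$.

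Write the update as $\beta_kY(\theta_k,Z_k)$, where $Z_k=(s_k,s_{k+1})$ is a finite irreducible chain with kernel $Q$. Let $\bar Y$ be the stationary mean of $Y$. The Poisson equation $Y-\bar Y=\hat Y-Q\hat Y$ has a solution that is smooth in $\theta$. The accumulated noise $\sum_{i<k}\beta_i(Y-\bar Y)(\theta_i,Z_i)$ then equals

$$\sum_{i<k}\beta_i\big[\hat Y(\theta_i,Z_{i+1})-Q\hat Y(\theta_i,Z_i)\big]+\sum_{i<k}\beta_i\big[\hat Y(\theta_i,Z_i)-\hat Y(\theta_i,Z_{i+1})\big].$$

The first sum is a martingale with second moment $O(c)$. The second is $O(\beta_0+c)$ by summation by parts. By Doob's inequality, all partial sums are $O(c^{1/4})$ with probability $1-O(\sqrt c)$. We work on this event.

Divide the time $\sum\beta_i$ into windows of length between $T$ and $T+1$, allowing a shorter last window. Suppose a window starts within $\eta_c$ of a point of $\mathcal K$. By Grönwall's inequality, the iterates follow the trajectory of that point to within $O(\eta_c+c^{1/4})$ throughout the window.

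The images of $\mathcal K$ at times in $[T,T+1]$ form a compact set at positive distance from $\mathcal L\setminus\mathcal K$. For small $c$, a point of $\mathcal L$ nearest to the last iterate of a full window therefore lies in $\mathcal K$. So the next window also starts within $\eta_c$ of $\mathcal K$. By induction, the process is never stopped and the claim holds. ∎

### 4.3 Theoretical Performance Analysis

**Theorem 1 (Classification of Safe First Layers).** *Fix an initialization that satisfies Assumption 1, and consider the mean dynamics (2).*

*(a) If $W_1^\top W_1$ is a multiple of the identity, then $w(t)\to w^*$ exponentially fast on every problem.*

*(b) Otherwise, for every $\delta>0$ there is a realizable problem with $\mathbb E[\phi\phi^\top]=I/2$ and $h=|w^*|>0$ on which (7) holds and $|w(t)-w^*|\ge(1-\delta)h$ for all $t\ge0$.*

*Proof.* (a) Here $\Delta=aI$, so $W=(aI+yy^\top)^{1/2}O$ with $O$ orthogonal. Put $x=O^\top y$ and $\mu(q)=\alpha(q)\sqrt{a+q}$. Then $W^\top W=aI+xx^\top$ and $w=\mu(|x|^2)x$. Differentiating $W^\top W$ gives $\dot x=\mu g$ for $x\ne0$. At $x=0$, the same identity follows from $\dot y=\alpha Wg$.

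Since $\mu$ is increasing, the function

$$\Phi(x)=\tfrac12\int_0^{|x|^2}\mu(q)\,dq-w^*\cdot x$$

is $\mu(0)$-strongly convex. Its gradient is $w-w^*$. If $\lambda>0$ is the least eigenvalue of $(A+A^\top)/2$, then

$$\dot\Phi\le-\mu(0)\lambda|\nabla\Phi|^2\le-2\mu(0)^2\lambda\,(\Phi-\min\Phi).$$

Thus $x$, and hence $w$, converges exponentially.

(b) Choose orthonormal input coordinates in which $W_1^\top W_1$ is diagonal, with its second entry smaller than its first. Use the round-robin problem with the common reward. Add $d-2$ features: sine and cosine pairs of $j$ at frequencies $2\vartheta,3\vartheta,\dots$, and the constant $1/\sqrt2$ if $d$ is odd. For large $N$, we have $\mathbb E[\phi\phi^\top]=I/2$, and $A$ is block diagonal with first block (3).

The last $d-2$ columns of $W$ are initially orthogonal to the plane spanned by the first two. Solve the two-dimensional system in this plane and keep the other columns constant. The last $d-2$ coordinates of $w$ and $g$ are then zero, so this solves (4). Condition (6) holds in the plane. Apply Proposition 1, choosing first $h$ and then $N$ large. ∎

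Because $\mathbb E[\phi\phi^\top]=I/2$, the relative weight error in (b) is also the relative root mean square value error. Up to $\delta$, the critic never improves on predicting zero.

**Assumption 2 (Random Initialization).** We have $d=2$, the initialization is independent of the chain, and one of the following holds.

(i) $L\ge2$, $n\ge2$, and Assumption 1 holds. The entries of $W_1$ are i.i.d. $\mathcal N(0,\sigma_1^2)$ and independent of the other layers. Put $p=1$.

(ii) $L=2$ and $n\ge3$. The entries of $W_1$ and $v$ are independent, with laws $\mathcal N(0,\sigma_1^2)$ and $\mathcal N(0,\sigma_2^2)$, where $\sigma_1,\sigma_2>0$. Put
$$p=\Pr\big[\,|W_1e_2|^2<\lambda_{\max}(W_1W_1^\top-vv^\top)\,\big].$$

**Theorem 2 (Failure of Sampled TD).** *Fix a law as in Assumption 2, a number $\delta\in(0,1)$, an integer $G\ge0$, and either reward of Section 3. There are $h$ and $N_0$ such that, for every $N\ge N_0$, some $c>0$ has the following property. In the round-robin problem, for each device and each deterministic nonincreasing sequence of positive steps,*

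$$\Pr\Big[\,|w(\theta_k)-w^*|\ge(1-\delta)|w^*|\ \text{ for all $k$ with }\sum_{i<k}\beta_i^2\le c\,\Big]\ge p-\delta.\tag{8}$$

*In case (ii), $p\ge\frac2\pi\arctan(\sigma_1/\sigma_2)$, and $p\to1$ as $n\to\infty$ if $\sigma_2/\sigma_1$ stays bounded.*

*Proof.* Rotating the features changes neither $A$ nor the initialization law. We may therefore assume $w^*=he_2$. By cyclic symmetry, it suffices to treat one device.

For given $h$ and $N$, call a parameter vector *trapped* if, for some $c>0$, the event in (8) has probability at least $1-\delta/2$ from every start within distance $c$ of it. We require this for all initial chain states and all admissible steps. The set of trapped vectors is open.

By Lemma 1, condition (6) holds with probability $p$. In case (i), it fails only when $e_2$ is a top eigenvector of $W_1^\top W_1$, which has probability zero. By Proposition 1, Lemma 2 and (3), a vector that satisfies (6) is trapped for all large $h$ and then all large $N$. Two applications of Fatou's lemma, along integers $h$ and $N$, give

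$$\liminf_{h\to\infty}\ \liminf_{N\to\infty}\ \Pr[\theta_0\text{ is trapped}]\ge p.$$

Choose $h$ and $N_0$ so that this probability exceeds $p-\delta/2$ for $N\ge N_0$. For each such $N$, some compact set of trapped vectors also has probability above $p-\delta/2$. A finite cover gives a common $c$ on that set, which proves (8).

For the bounds in case (ii), test $\Delta_1$ on $u=W_1e_2/|W_1e_2|$:

$$\lambda_{\max}(\Delta_1)\ge|W_1e_2|^2+(u\cdot W_1e_1)^2-(u\cdot v)^2.$$

The two inner products are independent centered Gaussians with variances $\sigma_1^2$ and $\sigma_2^2$. The first is larger in absolute value with probability $\frac2\pi\arctan(\sigma_1/\sigma_2)$.

Testing instead on a top left singular vector $u'$ of $W_1$ gives

$$\lambda_{\max}(\Delta_1)\ge\lambda_{\max}(W_1^\top W_1)-(u'\cdot v)^2.$$

By the central limit theorem, $(W_1^\top W_1-n\sigma_1^2I)/(\sigma_1^2\sqrt n)$ tends in law to a symmetric matrix whose off-diagonal entry is almost surely nonzero. Hence $(\lambda_{\max}(W_1^\top W_1)-|W_1e_2|^2)/\sigma_1^2\to\infty$ in probability. Since $u'\cdot v\sim\mathcal N(0,\sigma_2^2)$, we get $p\to1$. ∎

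We note three consequences.

1. If $\sum\beta_k=\infty$ and $\sum\beta_k^2\le c$, linear TD converges almost surely [2]. The deep critic stays away from $w^*$ forever with probability at least $p-\delta$.
2. For a constant step $\beta$, the failure lasts $\lfloor c/\beta^2\rfloor$ updates. With exact consensus, the bound in Theorem 1 of [1] is $O(\beta\log(1/\beta))$ at that time. The common reward therefore shows that the bound cannot hold for this architecture.
3. For $L=2$, $n=128$ and fan-in variances $\sigma_1^2=1/2$, $\sigma_2^2=1/128$, we have $p\ge\frac2\pi\arctan8>0.92$.

## 5 Proof of Proposition 1

Let $a_1\le a_2$ be the eigenvalues of $\Delta$. Orient the hidden plane so that $\det W>0$. The state space is the three-dimensional manifold

$$\mathcal M=\{(W,y):WW^\top-yy^\top=\Delta,\ \det W>0\}.$$

Write $h=M^L/(L+1)$. Dividing the vector field by the positive function $\kappa h\alpha$ preserves orbits and traps. We therefore study

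$$\dot W=yg^\top,\qquad \dot y=Wg,\qquad g=(J+\varepsilon I)(e_2-w/h).\tag{9}$$

We first take $\varepsilon=0$ and let $M\to\infty$. The *free flow* is the limit $M=\infty$, in which $g=e_1$.

### 5.1 The Outer Loop

Let $e(\xi)=(\cos\xi,\sin\xi)^\top$, $f(\xi)=(-\sin\xi,\cos\xi)^\top$ and $H(\xi)=(f^\top\Delta f)^{1/2}$. For $y\ne0$, write

$$y=\sqrt q\,e(\xi),\qquad x=W^\top e(\xi),\qquad z=W^\top f(\xi),\qquad \rho=|x|.$$

The conditions that define $\mathcal M$ become

$$q=\rho^2-e^\top\Delta e,\qquad x\cdot z=e^\top\Delta f,\qquad |z|=H,\qquad \det(x,z)>0.\tag{10}$$

For $\rho^2>a_2$, they determine $q$ and $z$ smoothly, so $(x,\xi)$ are coordinates. In the time $ds=\sqrt q\,dt$, equation (9) reads

$$\frac{dx}{ds}=g+\frac{(z\cdot g)z}{q},\qquad \frac{d\xi}{ds}=\frac{z\cdot g}{q}.\tag{11}$$

Define $E(x)=x_2-\rho^{L+1}/M^L$. Since $w=\alpha\sqrt q\,x=\rho^{L-1}(1+O(\rho^{-2}))x$, on $2\sqrt{a_2}\le\rho\le2M$ we have

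$$e_2-w/h=\nabla E+O(M^{-2}),\tag{12}$$

$$\frac{dx}{ds}=J\nabla E+O(\rho^{-2}),\qquad \frac{d\xi}{ds}=O(\rho^{-2}),\qquad \frac{dE}{ds}=O(\rho^{-2}).\tag{13}$$

These remainder bounds are uniform in $M$. They also hold for partial derivatives in $(x,\xi)$ of any fixed order. Indeed, $z$ and $\nabla E$ have bounded derivatives in this region, while $1/q$ and $\alpha\sqrt q/\rho^{L-1}-1$ have derivatives of size $O(\rho^{-2})$. For the free flow, (13) holds with $E=x_2$.

The curve $\{E=0\}$ is $M\Gamma$, where $\Gamma$ is the closed convex $C^2$ curve with polar equation $\rho^L=\sin\psi$, $0\le\psi\le\pi$. Its tangent at the origin is $e_1$. On $M\Gamma$, the field $J\nabla E$ points counterclockwise and

$$|\nabla E|^2=1+(L^2-1)\sin^2\psi.\tag{14}$$

Fix $B=\sqrt{a_2}+3$. For large $R$ and $M\gg R$, consider the sections $\Sigma_\pm=\{x_1=\pm R,\ |x_2|<B\}$, with coordinates $(\xi,E)$.

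**Lemma 3.** *For each $k$, the passage from $\Sigma_+$ around $M\Gamma$ to $\Sigma_-$ is defined on $|E|\le B-1$ and is $O_k(1/R)$-close to the identity in $C^k$, uniformly for $M\gg R$.*

*Proof.* Choose a $C^1$ unit vector field $\mathbf n$ along $\Gamma$ that equals $e_2$ near the origin and makes an angle of at most $\pi/3$ with the inward normal. Transfer it to $M\Gamma$ by scaling. Let $\Gamma_M(\ell)$, $0\le\ell\le\ell_M$, parametrize $M\Gamma$ by counterclockwise arc length from the origin.

Use the tube $x=\Gamma_M(\ell)+r\mathbf n(\ell)$, $|r|\le4B$. For large $M$, we have $\partial_rE\ge1/3$ there. Thus $(\ell,\xi,E)$ are coordinates for $|E|\le B$. The two sections are level sets of $\ell$, and between them all derivatives of $x$ in $E$ are bounded.

By (13) and (14),

$$\frac{d\ell}{ds}=\frac{\det(dx/ds,\mathbf n)}{\det(\Gamma_M'+r\mathbf n',\mathbf n)}=|\nabla E|+O(M^{-1}+\rho^{-2})\ge\frac12.$$

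This function has bounded derivatives in $(\xi,E)$. Hence $d(\xi,E)/d\ell$ and its derivatives in $(\xi,E)$ are $O(\rho^{-2})$.

Between the sections, $\rho$ is at least a constant times $\min(\ell,\ell_M-\ell)$. So $\int\rho^{-2}d\ell=O(1/R)$, and the orbit stays in the tube. Grönwall's inequality, applied to the variational equations up to order $k$, gives the claim. ∎

### 5.2 The Passage Near the Origin

Write $W=[u_1,u_2]$. Under the free flow, $u_2$ is constant and

$$y=\tfrac12(p_+e^t+p_-e^{-t}),\qquad u_1=\tfrac12(p_+e^t-p_-e^{-t}),$$

$$u_2u_2^\top-\Delta=\tfrac12(p_+p_-^\top+p_-p_+^\top).\tag{15}$$

Both $p_\pm$ are nonzero because $\Delta$ has rank two. Thus $x_1\to\pm\infty$ as $t\to\pm\infty$. The pair $(\xi,x_2)$ has an incoming limit $(\xi,E)$ and an outgoing limit $(\xi_+,E_+)$.

Integrating (13) with $x_1$ as the parameter shows that the maps from $\Sigma_\pm$ to these limits are $O_k(1/R)$-close to the identity in $C^k$. The same holds on any bounded range of $x_2$. So each incoming pair, and each outgoing pair, belongs to exactly one free orbit. The map $S:(\xi,E)\mapsto(\xi_+,E_+)$ is therefore a smooth diffeomorphism of the cylinder.

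By (10), $z\to\pm He_2$ as $t\to\pm\infty$. Since $u_2=x_2e+z_2f$, we get

$$u_2=E\,e(\xi)-H(\xi)f(\xi)=E_+e(\xi_+)+H(\xi_+)f(\xi_+).\tag{16}$$

Consequently, $S$ conserves

$$\mathcal I(\xi,E)=E^2+H(\xi)^2=|u_2|^2.$$

Condition (6) says that the free orbit through our initial state has $\mathcal I=\mathcal I_0<a_2$. Since $H^2\ge a_1$, it also forces $a_1<a_2$.

Choose the origin of $\xi$ so that $H^2=a_1+(a_2-a_1)\sin^2\xi$ and the outgoing pair of this orbit lies in

$$\mathcal D=\{|\xi|<\pi/2,\ \mathcal I<a_2\}.$$

Apart from $(0,0)$, this disc is filled by closed level curves of $\mathcal I$.

**Lemma 4.** *There are smooth coordinates $(\varphi,\mathcal I)$ on $\mathcal D\setminus\{(0,0)\}$ in which $S^2(\varphi,\mathcal I)=(\varphi+2\Omega(\mathcal I),\mathcal I)$. Moreover, $\Omega'(\mathcal I_1)\ne0$ for some $\mathcal I_1\in(\mathcal I_0,a_2)$.*

*Proof.* Equation (16) excludes $\xi_+=\xi$. Write $\xi_+=\eta+\pi$ with $\zeta=\eta-\xi\in(-\pi,\pi)$. Taking inner products of (16) with $f(\eta)$ and $f(\xi)$ gives

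$$E=F(\xi,\eta),\qquad E_+=-F(\eta,\xi),\qquad F(\xi,\eta)=\frac{H(\eta)-H(\xi)\cos(\eta-\xi)}{\sin(\eta-\xi)}.$$

These formulas extend to $\zeta=0$ with $F(\xi,\xi)=H'(\xi)$. In that case both $p_\pm$ are parallel to $e(\xi)$, and (15) gives $EH=-e^\top\Delta f=HH'$.

We use the identities

$$f(\xi)^\top\Delta f(\eta)=H(\eta)\big(H(\eta)\cos\zeta-H'(\eta)\sin\zeta\big),$$

$$H(\xi)^2H(\eta)^2-\big(f(\xi)^\top\Delta f(\eta)\big)^2=a_1a_2\sin^2\zeta.$$

Differentiation then gives

$$\frac{\partial_\eta F(\xi,\eta)}{H(\xi)}=\frac{a_1a_2}{H(\xi)H(\eta)\big[H(\xi)H(\eta)+f(\xi)^\top\Delta f(\eta)\big]}.$$

The right side is positive and symmetric in $(\xi,\eta)$. By symmetry, the map $\hat S:(\xi,E)\mapsto(\eta,E_+)$ preserves the area form $d\xi\wedge dE/H(\xi)$. By positivity, its fixed points are exactly the points with $E=H'(\xi)=0$. Since $H$ has period $\pi$, the map $\hat S$ conserves $\mathcal I$ and $\hat S^2=S^2$.

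Now $\hat S$ fixes $(0,0)$, so it preserves $\mathcal D$. It commutes with the Hamiltonian flow of $\mathcal I$ for the above area form. Let $\varphi$ be time along that flow, normalized to period $2\pi$. Then $\hat S$ rotates each level curve by a smooth angle $\Omega(\mathcal I)$. These curves contain no fixed points, so $\Omega\in(0,2\pi)$.

Suppose $\Omega$ were constant on $(\mathcal I_0,a_2)$. By the symmetry $\xi\mapsto-\xi$, the part $\xi>0$ of each level curve is an open half-circle in $\varphi$. A fixed nontrivial rotation moves every point out of a half-circle within a bounded number of steps. However, as $\mathcal I\uparrow a_2$, the curves contain points that tend to the fixed point $(\pi/2,0)$. These points remain in $\xi>0$ for arbitrarily many steps, a contradiction. ∎

### 5.3 An Invariant Curve

For fixed $R$, the vector field (9) converges smoothly on compact sets to the free field as $M\to\infty$. Combine this with Lemma 3 and the construction of $S$. Taking first $R$ and then $M$ large makes the return map to $\Sigma_+$ as close as we wish to $S$, in any fixed $C^k$ norm on $\{\mathcal I\le a_2+1\}$. The initial trajectory also reaches $\Sigma_+$ as close as we wish to its free outgoing pair.

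Let $\Psi_\varepsilon$ be the second return map. For fixed $R$ and $M$, it is defined and smooth in $\varepsilon$ near zero, by transversality.

We next compute how it changes area. Let $X_1,X_2$ be the vector fields (9) with $g$ replaced by $e_1,e_2$. They are trace-free linear fields on $\mathbb R^6$, and they preserve the submersion $(W,y)\mapsto WW^\top-yy^\top$. Hence they preserve the volume form that Lebesgue measure induces on its level set $\mathcal M$.

The derivative of $w$ along $X_i$ is $Pe_i$, where

$$P=\alpha(qI+W^\top W)+2\alpha'(q)W^\top yy^\top W$$

is symmetric and positive definite. The field $X=g_1X_1+g_2X_2$ therefore satisfies

$$\operatorname{div}X=-h^{-1}\operatorname{tr}\big((J+\varepsilon I)P\big)=-\varepsilon h^{-1}\operatorname{tr}P.\tag{17}$$

Let $\mathrm{Area}_\varepsilon$ be the flux of $X$ through $\Sigma_+$. By Liouville's formula, $\Psi_\varepsilon$ multiplies this area form by $\exp(\int\operatorname{div}X\,dt)$. In particular, $\Psi_0$ preserves a smooth positive area form.

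We use the following form of Moser's theorem [13].

> Let $(\varphi,\mathcal I)\mapsto(\varphi+\Omega(\mathcal I),\mathcal I)$ be a smooth map of a closed annulus, with $\Omega'\ne0$. It has a $C^k$ neighborhood, for some finite $k$, with the following property. Suppose a map in this neighborhood sends each simple closed curve around the annulus to a curve that meets it. Then the map has an invariant closed curve around the annulus, with a regular $C^4$ parametrization in which it acts as an irrational rotation.

Apply this to $S^2$ on a thin annulus around $\{\mathcal I=\mathcal I_1\}$, contained in $\{\mathcal I_0<\mathcal I<a_2\}$. A curve around this annulus and its image under $\Psi_0$ bound discs of equal area that both contain $(0,0)$, so the two curves meet.

Thus, for a suitable $R$ and all large $M$, the map $\Psi_0$ has such an invariant curve. It bounds an invariant closed disc $D$, and the initial trajectory reaches the interior of $D$.

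### 5.4 Dissipation Creates a Trap

Fix such an $M$. Choose coordinates $(\varphi,r)$ near $\partial D$ so that $\partial D=\{r=0\}$, $r>0$ outside, and $\Psi_0$ acts on $\partial D$ as rotation by $\varpi\notin2\pi\mathbb Q$. Scale $r$ so that $\mathrm{Area}_0$ has density one on $\partial D$. Area preservation then gives

$$\Psi_\varepsilon(\varphi,r)=\big(\varphi+\varpi+O(|r|+\varepsilon),\ \ r+\varepsilon b(\varphi)+O(r^2+\varepsilon^2)\big)$$

for a continuous function $b$. It follows that

$$\mathrm{Area}_\varepsilon(\Psi_\varepsilon D)-\mathrm{Area}_\varepsilon(D)=\varepsilon\int_0^{2\pi}b\,d\varphi+O(\varepsilon^2).$$

By (17), the left side is at most $-c'\varepsilon$ for some $c'>0$. So the mean $\bar b$ of $b$ is negative.

Approximate $b-\bar b$ uniformly to within $|\bar b|/2$ by a trigonometric polynomial of mean zero. Since the rotation is irrational, this polynomial equals $\chi(\varphi+\varpi)-\chi(\varphi)$ for another trigonometric polynomial $\chi$. Hence

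$$\chi(\varphi)+b(\varphi)-\chi(\varphi+\varpi)\le\bar b/2<0.$$

Let $D_\varepsilon$ be the closed disc bounded by $r=\varepsilon\chi(\varphi)$. The image $(\varphi',r')$ of a boundary point satisfies

$$r'-\varepsilon\chi(\varphi')\le\varepsilon\bar b/2+O(\varepsilon^2)<0$$

for small $\varepsilon>0$. Since $\Psi_\varepsilon$ is an embedding, the Jordan curve theorem gives $\Psi_\varepsilon(D_\varepsilon)\subset\operatorname{int}D_\varepsilon$. By continuity, the initial trajectory reaches $\operatorname{int}D_\varepsilon$.

Let $\mathcal K$ consist of this initial segment and all orbit segments from $D_\varepsilon$ to their second return. It is compact and forward invariant. Every trajectory in $\mathcal K$ crosses $\operatorname{int}D_\varepsilon$ transversally within a bounded time, and afterwards lies in the interior of $\mathcal K$. So $\mathcal K$ is a trap.

It remains to bound the error. Take $\varepsilon=0$ first. On the initial segment and on passages from $\Sigma_-$ to $\Sigma_+$, the vector $w$ is bounded independently of $M$. Thus $|w|/h\to0$ there as $M\to\infty$. On the outer loop, (12) and (14) give

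$$|w-w^*|/h=\sqrt{1+(L^2-1)\sin^2\psi}+O(1/M),$$

where $\psi$ is the polar angle of $\Gamma_M(\ell)$. The main term is at least 1 and reaches $L$ on every loop.

For large $M$, the three required inequalities therefore hold with $\delta/2$ in place of $\delta$, on orbit segments from a neighborhood of $D$. By continuity over the bounded return time, they hold with $\delta$ for small $\varepsilon$. The trapped trajectory makes infinitely many loops, which gives (7). ∎

## 6 Conclusion

Removing the activations from a critic does not give it the convergence guarantee of linear TD. Under Assumption 1, the mean dynamics converge on every problem exactly when the first layer is a scaled isometry. With a Gaussian first layer, sampled TD with small steps fails with high probability on a round-robin RA problem. The guarantee of [1] therefore needs a single-layer critic or an additional hypothesis, and more consensus rounds cannot replace that hypothesis.

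The constants $h$, $N_0$ and $c$ are not explicit. For $L\ge3$ with every layer i.i.d. Gaussian, our argument gives failure only with positive probability, because the set of trapped vectors is open and nonempty. Whether that probability can be made close to one remains open.
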